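# Anderson Acceleration with Full History Can Reduce Superlinear Convergence to Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under standard assumptions, Anderson acceleration (AA) of fixed depth $m$ lowers the order of Newton's method but leaves it superlinear. We prove lower bounds on the error of undamped AA when no iterate has been discarded, that is, for $m=\infty$ or during the first $m+1$ steps. We construct a quadratic equation in Hilbert space with a nondegenerate root, and initial guesses arbitrarily close to that root, for which AA-Newton with $m=\infty$ converges only linearly. Every least squares problem in this example has full rank, and the weights are uniformly bounded. More generally, for a method of order $r>1$ and small initial error $\varepsilon$, we show under explicit conditions on the run that AA with full history gains a factor of order $\varepsilon^{r^2-1}$ per two steps, and no more. For finite $m$ and dimension at least $m+2$, we verify the conditions at nondegenerate roots in two settings: Newton's method for generic smooth systems whose nonlinearity depends on one linear functional, and Newton's method for arbitrary $C^2$ systems with generic second order errors in the linear solves. In both, as $\varepsilon\to0$, the $k$th error has exact order $\varepsilon^{\lceil 3k/2\rceil}$ for $1\le k\le m+1$, compared with $O(\varepsilon^{2^k})$ without AA.

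**Keywords** Anderson acceleration · Newton's method · Superlinear convergence · Lower bounds · Full history

## 1 Introduction

Anderson acceleration (AA) [1] replaces the step $x_{k+1}=g(x_k)$ by an affine combination of the last $m+1$ values of $g$. The weights minimize the norm of the same combination of the residuals $w_j=g(x_j)-x_j$. For affine $g$ and $m=\infty$ the method is essentially GMRES [18]. For nonlinear contractions and finite $m$, it converges locally when the weights are bounded [17], and its improvement of a linear rate is quantified in [6, 12].

When $g$ is the Newton iteration at a nondegenerate root $x^*$, AA tends to slow convergence [6], although bounded weights ensure superlinear convergence for each finite $m$ [13]. Rebholz and Xiao [15] quantified the loss. Building on [12], they use the estimate

$$\|w_{k+1}\|\le C\|w_k\|\sum_{j=k-\min\{k,m\}}^{k}\|w_j\| \tag{1.1}$$

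to deduce that the order is at least the positive root of $t^{m+1}-t^m-1$. The constant depends on how independent the residual differences are.

The superlinearity in (1.1) comes entirely from discarding old iterates. Let $\varepsilon=\|x_0-x^*\|$. While $w_0$ remains in the sum, (1.1) with a fixed constant gives only a factor $O(\varepsilon)$ per step, and so an error $O(\varepsilon^{k+1})$ after $k$ steps. There are reasons to suspect that this is far from the truth. GMRES converges superlinearly for compact perturbations of the identity [11]. Broyden's method does so locally in Hilbert space when the initial Jacobian error is compact [8], and AA with full history is a projected Broyden method [16]. The Newton iteration, for which $g'(x^*)=0$, would seem to be the most favorable case.

We show that the factor $\varepsilon$ per step can be improved to $\varepsilon^{3/2}$ under natural conditions, and that it cannot then be improved further. Our results concern undamped AA in exact arithmetic.

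1. **An example with linear convergence** (Theorem 4.1). There is a quadratic equation in $\ell^2$ with a nondegenerate root, and a sequence of initial guesses tending to that root, for which AA-Newton with $m=\infty$ converges Q-linearly with rate $\varepsilon^{3/2}(1+o(1))$. The weights are unique, and uniformly within $O(\varepsilon)$ of those of the plain Newton step. Hence no superlinear error bound holds uniformly in $m$ (Corollary 4.2).

2. **The general rate for $m=\infty$** (Theorem 3.4). For a method of order $r>1$ and small $\varepsilon$, every run that satisfies Assumption 3.1 and has a nondegenerate start has R-linear rate comparable to $\varepsilon^{(r^2-1)/2}$.

3. **Exact exponents until the window fills** (Theorem 3.6). For fixed $m$ and $\varepsilon\to0$, under an angle condition and a nondegenerate start, we find the leading term of each of $x_1,\dots,x_{m+1}$. For $4\le k\le m-1$,
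$$x_{k+2}-x^*\sim D\,(x_k-x^*),\qquad D=\frac{(g(x_1)-x^*,\,x_0-x^*)}{\|x_0-x^*\|^2}.$$
Thus every two steps of AA repeat the contraction that the unaccelerated method achieves in its *first* two steps. Corollaries 4.4 and 4.5 verify the hypotheses for two classes of Newton iterations in dimension at least $m+2$.

To our knowledge, these are the first lower bounds of this kind for AA applied to superlinearly convergent methods. Superlinear convergence has been proved for restarted and adaptive-depth variants of AA [2], and quadratic convergence for a safeguarded AA-Newton method [3]. The known negative examples have other causes. They concern global convergence at finite depth [10, 14], or a poor choice among nonunique weights [9]. Two of our tools adapt ideas from the linear theory: the description of iterates by polynomials [5, 18], and the construction of a problem from prescribed residuals [7].

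The results have the following limits. The example is infinite dimensional, as it must be if all least squares problems are to have full rank, and its initial guesses are specially chosen. The hypotheses of Theorem 3.4 are conditions on the run, like the usual bound on the weights. We do not verify the hypotheses of Theorem 3.6 for exact Newton steps with a general nonlinearity. Nothing here contradicts the asymptotic orders in [15] for fixed $m$.

Section 2 fixes notation and derives an exact identity for AA with full history. Section 3 treats methods of general order, Section 4 treats AA-Newton, and Section 5 concludes.

## 2 Mathematical Preliminaries

### 2.1 Notation and Rates of Convergence

Let $X$ be a real Hilbert space with inner product $(\cdot,\cdot)$. Since AA commutes with translations, we take $x^*=0$. The R-linear rate of a sequence is $\limsup_k\|x_k\|^{1/k}$. A positive rate excludes both R- and Q-superlinear convergence. Convergence is Q-linear with rate $\rho\in(0,1)$ if $\|x_{k+1}\|/\|x_k\|\to\rho$.

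For quantities depending on a small parameter, $u\lesssim v$ means $u=O(v)$, and $u\asymp v$ means $u\lesssim v\lesssim u$. For vectors, $x\sim y$ means $\|x-y\|=o(\|x\|)$. We write $\Pi_n$ for the real polynomials of degree at most $n$.

### 2.2 Anderson Acceleration

Given $x_0$ and a depth $m\le\infty$, step $k=0,1,2,\dots$ of undamped AA is as follows.

[a.] Compute $g_k=g(x_k)$ and $w_k=g_k-x_k$.

[b.] Find weights $\alpha_j^k$, $k-\min\{k,m\}\le j\le k$, with sum one, that minimize the norm of $\bar w_k=\sum_j\alpha_j^kw_j$.

[c.] Set $x_{k+1}=\sum_j\alpha_j^kg_j$.

We consider only steps $k\le m$, in which the sums start at $j=0$. The optimality condition is then

$$(\bar w_k,w_j)=\|\bar w_k\|^2,\qquad 0\le j\le k. \tag{2.1}$$

It is convenient to put $g_{-1}=x_0$.

**Remark 2.1** Sections 2 and 3 use only the vectors $g_k$, not the function $g$. They therefore also cover inexact methods, where $g$ changes from step to step.

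### 2.3 A Polynomial Representation

Although $g$ is nonlinear, a run can be encoded by polynomials. Define

$$P_0=1,\qquad P_{k+1}=z\sum_{j=0}^k\alpha_j^kP_j,\qquad E_{-1}=1,\qquad E_k=zP_k,\qquad R_k=\frac{z-1}{z}P_{k+1}.$$

Then $P_k(1)=1$ and $P_1=E_0=z$. Suppose that $\alpha_j^j\ne0$ for $j<k$. Then $E_{-1},\dots,E_k$ is a basis of $\Pi_{k+1}$, and we define a linear map $\Phi:\Pi_{k+1}\to X$ by $\Phi E_j=g_j$. It satisfies

$$\Phi P_j=x_j\quad(j\le k+1),\qquad \Phi R_j=\bar w_j\quad(j\le k).$$

Define $c_j^k$ by $R_k=\sum_{j=-1}^kc_j^kE_j$. Then

$$\bar w_k=\sum_{j=-1}^kc_j^kg_j,\qquad \sum_{j=-1}^kc_j^k=0,\qquad c_k^k=\alpha_k^k. \tag{2.2}$$

For a polynomial with $p(1)=0$, let $Tp=z^2p/(z-1)$.

**Lemma 2.2** *Let $S_k=c_{-1}^k+\sum_{j=0}^kc_j^kP_j$. Then $S_k(1)=0$, and*

$$TR_k=E_{k+1},\qquad P_{k+1}=TS_k-c_{-1}^kE_0. \tag{2.3}$$

*Proof* The first claim follows from (2.2), and $TR_k=zP_{k+1}$ by definition. Moreover,

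$$zS_k=R_k+(z-1)c_{-1}^k=(z-1)\left(P_{k+1}/z+c_{-1}^k\right).$$

Multiplying by $z/(z-1)$ gives the last identity. □

## 3 Anderson Acceleration with Full History for Methods of General Order

Fix $r>1$. Throughout this section $a$ is a small parameter, which for a method of order $r$ stands for $\|x_0\|^{r-1}$. We write

$$q=a^{r+1},\qquad A=\frac{(g_0,x_0)}{\|x_0\|^2},\qquad D=\frac{(g_1,x_0)}{\|x_0\|^2},\qquad \sigma_k=\frac{(x_k,x_0)}{\|x_0\|^2}.$$

**Assumption 3.1** (through step $n$, with constant $K\ge1$) We have $0<\|g_0\|\le Ka\|x_0\|$, and for $1\le k\le n$:

1. $0<\|g_k\|\le Ka^r\|g_{k-1}\|$;
2. $K^{-1}\le|\alpha_k^k|\le K$;
3. $|c_j^k|\,\|g_j\|\le K\|g_{k-1}\|$ for $-1\le j\le k-2$.

**Remark 3.2** If $\|g_k\|\asymp\|x_k\|^r$, part 1 says that each step reduces the error by a factor $O(a)$. For $r=2$ this is what (1.1) provides near the root.

Given parts 1 and 2 and small $a$, part 3 holds with a larger constant under two further conditions. The first is that each of $g_{-1},\dots,g_k$ makes an angle with sine at least $1/K$ with the span of the others. The second is that $\|\bar w_k\|\le\frac12\|\bar w_{k-1}\|$.

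To see this, let $Z=\operatorname{span}\{w_0,\dots,w_{k-1}\}$. By (2.1), the projection of $\bar w_k$ onto $Z$ is $\|\bar w_k\|^2\bar w_{k-1}/\|\bar w_{k-1}\|^2$, which has norm at most $\frac12\|\bar w_k\|$. By (2.2), $\bar w_k-\alpha_k^k(g_k-g_{k-1})\in Z$. Hence $\|\bar w_k\|\le4K\|g_{k-1}\|$, and the angle bound gives $|c_j^k|\|g_j\|\le K\|\bar w_k\|$.

Multiplying the norm by a constant changes neither the run nor the assumption. In the estimates of this section we therefore normalize $\|x_0\|=1$. With $L=1+4K^2$, we measure polynomials by

$$\Big\|\sum_j\gamma_jE_j\Big\|_*=\sum_j|\gamma_j|\,L^{j+1}\|g_j\|,$$

so that $\|\Phi p\|\le\|p\|_*$. Error terms in polynomial identities refer to this norm.

The key fact is that $T$ is close to an operator of rank one, determined by $x_0$ and $g_1$.

**Lemma 3.3** *Under Assumption 3.1, as $a\to0$,*

$$P_2=-AE_0+o(a^2), \tag{3.1}$$

$$P_{k+1}=-(\Phi S_k,x_0)E_1-c_{-1}^kE_0+o(q\|S_k\|_*),\qquad 1\le k\le n. \tag{3.2}$$

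*The $o(1)$ factors depend only on $a$, $K$ and $r$.*

*Proof* By (2.2) and parts 1 and 3,

$$|c_{k-1}^k+\alpha_k^k|\le\sum_{j\le k-2}|c_j^k|=O(a). \tag{3.3}$$

By parts 2 and 3 and the choice of $L$,

$$\sum_{j\le k-2}|c_j^k|\|E_j\|_*\le\frac{K}{L-1}\|E_{k-1}\|_*\le\frac14|\alpha_k^k|\|E_{k-1}\|_*.$$

Also $\|E_k\|_*=O(a)\|E_{k-1}\|_*$. For small $a$ it follows that

$$\|R_k+\alpha_k^kE_{k-1}\|_*\le\tfrac12|\alpha_k^k|\|E_{k-1}\|_*,\qquad 0\le k\le n. \tag{3.4}$$

In particular, $\|\bar w_k\|\lesssim\|E_{k-1}\|_*\lesssim a$ for $k\ge1$. Since $x_0=g_0-w_0$, (2.1) gives

$$(\bar w_k,x_0)=(\bar w_k,g_0)-\|\bar w_k\|^2=O(a\|E_{k-1}\|_*),\qquad k\ge1. \tag{3.5}$$

For $k=0$ we have $(\bar w_0,x_0)=-1+O(a)$.

Now let $p\in\Pi_n$ with $p(1)=0$, and write $p=\sum_{i=0}^{n-1}\beta_iR_i$. By (3.4) and the triangle inequality,

$$\sum_i|\beta_i|\|E_{i-1}\|_*\le2K\|p\|_*.$$

Together with (3.5), this yields $\beta_0=-(\Phi p,x_0)+O(a\|p\|_*)$. By (2.3), $Tp=\sum_i\beta_iE_{i+1}$. Here $\|E_1\|_*=O(q)$, while $\|E_{i+1}\|_*=O(a^{2r})\|E_{i-1}\|_*$ for $i\ge1$. Therefore

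$$Tp=-(\Phi p,x_0)E_1+O\big((aq+a^{2r})\|p\|_*\big).$$

Since $a^{2r}=o(q)$, taking $p=S_k$ in (2.3) proves (3.2).

For (3.1), put $\alpha=\alpha_0^1=-c_{-1}^1=O(a)$. Then

$$(\bar w_1,x_0)=\alpha(A-1)+(1-\alpha)(D-A)=-\alpha-A+O(a^2).$$

By (3.5), $\alpha=-A+O(a^2)$. Finally, $P_2=\alpha E_0+(1-\alpha)E_1$ and $\|E_1\|_*=o(a^2)$. □

### 3.1 Depth $m=\infty$

**Theorem 3.4** (Rate for $m=\infty$) *For each $r>1$ and $K\ge1$ there are $a_0,C>0$ with the following property. Suppose that Assumption 3.1 holds for all $n$ with some $a\le a_0$, and that $|A|\ge a/K$ and $|D|\ge a^{r+1}/K$. Then*

$$\frac{1}{2K}\,a^{(r+1)/2}\le\limsup_{k\to\infty}\|x_k\|^{1/k}\le C\,a^{(r+1)/2}.$$

*Proof* Let $\rho=\kappa\sqrt q$, where $\kappa>0$ will depend only on $K$. As $a\to0$ we have $a^r=o(\rho)$ and $\rho=o(a)$. Put

$$M_k=\max_{0\le j\le k}\rho^{-j}\|P_j\|_*,\qquad \tau_k=\rho^{-k}|\sigma_k|\le M_k.$$

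We have $\|P_0\|_*=1$ and $\|P_1\|_*=O(a)$. By (3.1), $\|P_2\|_*=O(a^2)$ and $\sigma_2=-A^2+o(a^2)$. Hence

$$\tau_2\asymp M_2\asymp a^2/\rho^2\to\infty. \tag{3.6}$$

Let $k\ge2$. The assumption gives $|c_j^k|\le K(Ka^r)^{k-1-j}$ for $0\le j\le k-2$, and $|c_{-1}^k|\le K^2a(Ka^r)^{k-1}$. With (3.3) we obtain, uniformly in $k$,

$$\|S_k+\alpha_k^kP_{k-1}\|_*\le M_k\rho^{k-1}\Big(2K\sum_{i\ge1}(Ka^r/\rho)^i+O(a)+K\rho\Big)=o(M_k\rho^{k-1}).$$

By (3.6), also $\|c_{-1}^kE_0\|_*=o(a^2\rho^{k-1})=o(M_k\rho^{k+1})$. Thus (3.2) becomes

$$P_{k+1}=\alpha_k^k\sigma_{k-1}E_1+o(M_k\rho^{k+1}),\qquad k\ge2. \tag{3.7}$$

*Upper bound.* Take $\kappa^2=2L^2K^3$. Since $\|E_1\|_*\le L^2K^2q$, (3.7) gives

$$\|P_{k+1}\|_*\le\left(\tfrac12+o(1)\right)M_k\rho^{k+1}.$$

So $M_k=M_2$ for all $k\ge2$, and $\|x_k\|\le M_2\rho^k$.

*Lower bound.* Take $\kappa=1/(2K)$, and suppose that $\tau=\sup_k\tau_k$ is finite. By (3.6) and (3.7), there is $C_1=C_1(K)$ such that

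$$M_2\le C_1\tau,\qquad M_{k+1}\le\max\{M_k,\ C_1\tau+M_k/2\}.$$

Hence $M_k\le2C_1\tau$ for all $k$. Apply $\Phi$ to (3.7) and take the inner product with $x_0$. Since $|\alpha_k^kD|\ge q/K^2=4\rho^2$, we get

$$\tau\ge\tau_{k+1}\ge4\tau_{k-1}-o(\tau),\qquad k\ge2.$$

For small $a$, this gives $\tau_j\le\tau/2$ for every $j\ge1$. By (3.6), also $\tau_0=1\le\tau/2$. This contradicts the definition of $\tau$. So $\rho^{-k}\|x_k\|\ge\tau_k$ is unbounded, which proves the lower bound. □

### 3.2 Finite Depth, Until the Window Fills

We now fix $m$ and consider a family of runs with $\|x_0\|=\varepsilon\to0$ and $a=\varepsilon^{r-1}$. Implied constants may depend on $m$. Let $s_j^k$ be the sine of the angle between $g_j$ and $\operatorname{span}\{g_i:-1\le i\le k,\ i\ne j\}$, with $s_{-1}^{-1}=1$. We use the condition

$$s_j^k\gtrsim s_k^k>0,\qquad -1\le j<k. \tag{3.8}$$

This holds when the directions of the $g_j$ are uniformly independent. It also allows severe ill-conditioning, provided that the newest vector is, up to a constant, the most nearly dependent one.

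**Lemma 3.5** *Let $k\ge1$. Suppose that for $0\le i\le k$ we have $P_i\to z^i$ coefficientwise with $\deg P_i=i$, that $\|g_i\|=o(\|g_{i-1}\|)$, and that (3.8) holds at index $i$. Then the weights at step $k$ are unique, $\alpha_k^k\to1$, $P_{k+1}\to z^{k+1}$, and $|c_j^k|\|g_j\|\lesssim\|g_{k-1}\|$ for $j\le k-2$.*

*Proof* As the weights vary, $(z-1)\sum_j\alpha_jP_j$ runs once through all $R\in\Pi_{k+1}$ with

$$R(1)=0,\qquad R'(1)=1. \tag{3.9}$$

So $R_k$ minimizes $\|\Phi R\|$ subject to (3.9). By (3.8), $\Phi$ is injective, and the minimizer is unique.

Let $\hat g_i=g_i-\sum_{j<i}d_{ij}g_j$ be the Gram–Schmidt vectors, so that $\|\hat g_i\|=s_i^i\|g_i\|$. For $j<i$ we have $|d_{ij}|s_j^i\|g_j\|\le\|\hat g_i\|$ and $s_j^j\ge s_j^i$. Hence (3.8) gives

$$|d_{ij}|\lesssim\frac{\|g_i\|}{\|g_j\|},\qquad \frac{\|\hat g_i\|}{\|\hat g_j\|}\lesssim\frac{\|g_i\|}{\|g_j\|}. \tag{3.10}$$

The polynomials $V_i=E_i-\sum_{j<i}d_{ij}E_j$ therefore tend to $z^{i+1}$. It follows that some combination of $V_{k-1}$ and $V_k$ with bounded coefficients satisfies (3.9). Consequently $\|\bar w_k\|\lesssim\|\hat g_{k-1}\|$.

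Write $R_k=\sum_i\beta_iV_i$. Orthogonality and (3.10) give

$$|\beta_i|\lesssim\|g_{k-1}\|/\|g_i\|\to0,\qquad i\le k-2.$$

The constraints (3.9) then force $\beta_k\to1$ and $\beta_{k-1}\to-1$. Thus $R_k\to z^{k+1}-z^k$, which proves both limits. The remaining bound follows from $c_j^k=\beta_j-\sum_{i>j}\beta_id_{ij}$ and (3.10). □

Define $B$ by writing the orthogonal projection of $g_1$ onto $\operatorname{span}\{x_0,g_0\}$ as

$$Bg_0+(D-AB)x_0.$$

The coefficient of $x_0$ has this form by the definitions of $A$ and $D$.

**Theorem 3.6** (Exact exponents) *Fix $1\le m<\infty$ and $r>1$. Suppose that as $\varepsilon\to0$:*

*(i) $\|g_k\|\asymp\|x_k\|^r$ and (3.8) hold for $0\le k\le m$;*

*(ii) $s_0^0\asymp1$, $|A|\asymp a$, $|B|\asymp a^r$ and $|D|\asymp a^{r+1}$.*

*Then for small $\varepsilon$ the weights at steps $k\le m$ are unique, and the iterates with index at most $m+1$ satisfy*

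$$x_2\sim-Ag_0,\qquad x_3\sim Ag_1-(D-AB)g_0,$$

$$x_{2j+4}\sim-A^2D^jg_1,\qquad x_{2j+5}\sim A^2BD^jg_1\qquad(j\ge0). \tag{3.11}$$

*In the same range of indices,*

$$\|x_{2j+1}\|\asymp\varepsilon^{\,r+j(r^2-1)},\qquad \|x_{2j+2}\|\asymp\varepsilon^{\,2r-1+j(r^2-1)}.$$

*For $r=2$ this reads $\|x_k\|\asymp\varepsilon^{\lceil3k/2\rceil}$ for $1\le k\le m+1$.*

*Proof* Normalize $\|x_0\|=1$, so that (i) becomes $\|g_k\|\asymp a\|x_k\|^r$. Put

$$\omega_0=1,\qquad\omega_1=a,\qquad\omega_2=a^2,\qquad\omega_{j+2}=q\,\omega_j\quad(j\ge1).$$

Then $\omega_j\le a\omega_{j-1}$. We prove by induction on $k$ that Assumption 3.1 holds through step $k-1$, and that

$$P_j\to z^j,\qquad |\sigma_j|\asymp\|x_j\|\asymp\|P_j\|_*\asymp\omega_j\qquad(0\le j\le k). \tag{3.12}$$

The constant $K$ may be enlarged at each of the finitely many steps, which changes $\|\cdot\|_*$ by only a bounded factor.

The case $k=1$ follows from $x_1=g_0$ and $\sigma_1=A$. Assume the claim for some $k\le m$. Then $\|g_j\|\asymp a\omega_j^r$ for $0\le j\le k$, which gives part 1 of the assumption at step $k$. Lemma 3.5 gives parts 2 and 3, together with $\alpha_k^k\to1$ and $P_{k+1}\to z^{k+1}$. If $k=1$, (3.1) completes the step.

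Let $k\ge2$. For $0\le j\le k-2$,

$$|c_j^k|\,\omega_j\lesssim(\omega_{k-1}/\omega_j)^r\omega_j=o(\omega_{k-1}).$$

Also $|c_{-1}^k|\lesssim a\omega_{k-1}^r$. With (3.3), these bounds give $S_k=-P_{k-1}+o(\omega_{k-1})$. So (3.2) becomes

$$P_{k+1}=\sigma_{k-1}E_1-c_{-1}^kE_0+o(\omega_{k+1}). \tag{3.13}$$

For $k=2$ we must compute $c_{-1}^2$. We have

$$\bar w_2=c_{-1}^2x_0+c_0^2g_0-g_1+o(q),\qquad\|\bar w_2\|=O(q).$$

Since $w_0\sim-x_0$ and $w_1\sim-g_0$, (2.1) shows that the inner products of $\bar w_2$ with $x_0$ and with $g_0/\|g_0\|$ are $o(q)$. As $s_0^0\asymp1$, the projection of $\bar w_2$ onto their span is $o(q)$. Comparing coefficients of $x_0$ in this projection gives $c_{-1}^2=D-AB+o(q)$. Therefore

$$P_3=AE_1-(D-AB)E_0+o(\omega_3),\qquad \sigma_3=A^2B+o(\omega_3).$$

For $k\ge3$ we have $\omega_{k-1}\le a^2$, and so $\|c_{-1}^kE_0\|_*\lesssim a^2\omega_{k-1}^r=o(q\omega_{k-1})$. Then (3.13) gives

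$$P_{k+1}=\sigma_{k-1}E_1+o(\omega_{k+1}),\qquad \sigma_{k+1}=D\sigma_{k-1}+o(\omega_{k+1}).$$

In both cases, (ii) yields

$$\omega_{k+1}\lesssim|\sigma_{k+1}|\le\|x_{k+1}\|\le\|P_{k+1}\|_*\lesssim\omega_{k+1}.$$

This completes the induction. Applying $\Phi$ to the formulas for $P_{k+1}$, and using $\sigma_2\sim-A^2$ and $\sigma_3\sim A^2B$, gives the stated leading terms. In the original norm, $\|x_k\|\asymp\varepsilon\omega_k$. □

## 4 AA-Newton with Full History

We now turn to $g(x)=x-F'(x)^{-1}F(x)$. The results of this section make no assumptions about the run.

### 4.1 Linear Convergence for a Quadratic Equation

**Theorem 4.1** *There are a bounded symmetric bilinear map $Q:\ell^2\times\ell^2\to\ell^2$ and a sequence of initial guesses tending to $0$ with the following property. For $F(x)=x+Q(x,x)$ and each of these guesses $x_0$, AA-Newton with $m=\infty$ is well defined, and:*

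1. *the residuals $w_0,w_1,\dots$ are linearly independent, so the weights are unique;*
2. *$\sum_{j<k}|\alpha_j^k|\le3\|x_0\|$ for all $k$;*
3. *$\|x_{k+1}\|/\|x_k\|\to\rho(x_0)\in(0,1)$, and $\rho(x_0)/\|x_0\|^{3/2}\to1$ along the sequence.*

*Proof* We first construct, for each small $\varepsilon$, a run with $\|x_0\|=\varepsilon(1+O(\varepsilon))$, and then a map $Q$ that produces it. Unless stated otherwise, implied constants are absolute.

*Step 1: the polynomials.* Let

$$b_1=0,\quad b_2=\varepsilon,\quad b_3=\varepsilon^2,\quad b_4=\varepsilon-2\varepsilon^2,\quad b_{k+1}=b_{k-1}\frac{1+b_k}{1+b_{k-1}}\quad(k\ge4).$$

For $k\ge4$ the recurrence gives

$$b_{k+1}-b_k=-\frac{b_k-b_{k-1}}{1+b_{k-1}},\qquad \frac{b_kb_{k+1}}{1+b_k}=\frac{b_{k-1}b_k}{1+b_{k-1}}. \tag{4.1}$$

By the first identity, $b_k\in[\varepsilon^2,\varepsilon]$ for $k\ge2$, and $b_k$ converges to a limit $b$. By the second, $b^2/(1+b)=b_3b_4/(1+b_3)$. Thus $b=\varepsilon^{3/2}(1+O(\varepsilon))$.

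Define

$$P_0=1,\qquad P_k=\frac{z^{k-1}(z+b_k)}{1+b_k}\quad(k\ge1),$$

and define $E_k$ and $R_k$ from these as in Sect. 2.3. For $k\ge2$,

$$(1+b_k)(E_k-E_{k-1})=z^{k-1}(z-1)\Big(z+b_{k-1}\frac{1+b_k}{1+b_{k-1}}\Big).$$

Put $\lambda_k=(1+b_{k+1})/(1+b_k)=1+O(\varepsilon)$ and $\mu=(\varepsilon^2+3\varepsilon^3)/(1+\varepsilon^2)$. Direct substitution gives

$$\begin{aligned}
E_0-E_{-1}&=R_0,\\
E_1-E_0&=(1+\varepsilon)R_1-\varepsilon R_0,\\
(1+\varepsilon)(E_2-E_1)&=(1+\varepsilon^2)R_2-\varepsilon^2(E_1-E_0),\\
E_3-E_2&=\lambda_3R_3+\mu(E_2-E_1),\\
E_k-E_{k-1}&=\lambda_kR_k\qquad(k\ge4).
\end{aligned} \tag{4.2}$$

*Step 2: the vectors.* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Take

$$\eta_0=\varepsilon,\quad\eta_1=\varepsilon^2,\quad\eta_2=\varepsilon^4,\quad\eta_3=\varepsilon^7,\qquad0<\eta_{k+1}\le\varepsilon^k\eta_k\quad(k\ge3).$$

The numbers $\eta_4,\eta_5,\dots$ will be fixed in Step 5, and the estimates of this step are uniform in that choice. The polynomials $E_3,R_0,R_1,\dots$ form a basis of all polynomials. Define a linear map $\Phi$ by

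$$\Phi R_k=\bar w_k:=-\sum_{i\ge k}\eta_ie_i,\qquad \Phi E_3=-\sum_{j\ge4}\lambda_j\bar w_j.$$

Put $x_k=\Phi P_k$, $g_k=\Phi E_k$ and $w_k=g_k-x_k$. Let $f_k=g_k$ for $k\ne2$, and $f_2=(1+\mu)g_2-\mu g_1$.

The last two lines of (4.2) give

$$f_k=-\sum_{j>k}\lambda_j\bar w_j=\eta_{k+1}\big(\lambda_{k+1}e_{k+1}+O(\varepsilon^{k+1})\big)\qquad(k\ge3),$$

$$f_2=g_3-\lambda_3\bar w_3=\varepsilon^7(e_3+O(\varepsilon)).$$

The first three lines determine $g_0-x_0$, $g_1-g_0$ and $g_2-g_1$. Since $g_2=f_2-\mu(g_2-g_1)=O(\varepsilon^6)$, they give

$$f_1=\varepsilon^4(e_2-e_1+e_0+O(\varepsilon)),\quad f_0=\varepsilon^2(e_1-e_0+O(\varepsilon)),\quad f_{-1}=\varepsilon(e_0+O(\varepsilon)).$$

Consider the operator $e_{k+1}\mapsto f_k/\eta_{k+1}$, $k\ge-1$. It differs from a fixed invertible operator by a diagonal operator and a Hilbert–Schmidt operator, each of norm $O(\varepsilon)$. So it has a uniformly bounded inverse. Hence $\Phi$ is injective, and there are bounded functionals $\varphi_k$ with

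$$\varphi_k(f_j)=\delta_{kj},\qquad\|\varphi_k\|\lesssim1/\eta_{k+1}. \tag{4.3}$$

*Step 3: these vectors form a run of AA.* Both $\{(z-1)P_j\}_{j=0}^k$ and $\{R_j\}_{j=0}^k$ are affine bases of the polynomials in $\Pi_{k+1}$ that satisfy (3.9). So $w_0,\dots,w_k$ and $\bar w_0,\dots,\bar w_k$ have the same affine hull. By construction, $(\bar w_k,\bar w_j)=\|\bar w_k\|^2$ for $j\le k$. Thus $\bar w_k$ is the point of least norm in that hull.

As $\Phi$ is injective, the $w_j$ are independent, and the optimal weights are determined by $\sum_j\alpha_j^kP_j=P_{k+1}/z$. Multiplying by $z$ and applying $\Phi$ gives $\sum_j\alpha_j^kg_j=x_{k+1}$, as required.

For $k\ge1$ we have

$$\frac{P_{k+1}}z=\frac{(1+b_k)P_k+(b_{k+1}-b_k)z^{k-1}}{1+b_{k+1}},\qquad z^k=(1+b_k)P_k-b_kz^{k-1}. \tag{4.4}$$

By the second identity and induction, the coefficients of $z^k$ in the basis $\{P_j\}$ have absolute sum at most $(1+\varepsilon)/(1-\varepsilon)$. The first identity then gives $\sum_{j<k}|\alpha_j^k|\le2\varepsilon\le3\|x_0\|$. In particular, $\|x_k\|=O(\varepsilon)$ for all $k$.

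*Step 4: the rate.* In this step $\varepsilon$ is fixed and $k\to\infty$. Let $y_k=\Phi(z^k)$. Multiplying (4.4) by $z$ and applying $\Phi$ gives

$$x_{k+1}=\frac{(1+b_k)g_k+(b_{k+1}-b_k)y_k}{1+b_{k+1}},\qquad y_{k+1}=(1+b_k)g_k-b_ky_k. \tag{4.5}$$

Let $\pi_k=\prod_{i=2}^{k-1}(-b_i)$. Both $|\pi_k|$ and $|b_{k+1}-b_k|$ are bounded below by positive geometric sequences, whereas $g_k$ decays faster than any geometric sequence. Since $y_2=g_1$, it follows that

$$\frac{y_k}{\pi_k}\to v:=g_1+\sum_{j\ge2}\frac{(1+b_j)g_j}{\pi_{j+1}},\qquad x_{k+1}=\frac{(b_{k+1}-b_k)\pi_k}{1+b}\,(v+o(1)).$$

Only the term $j=2$ contributes to $\varphi_2(v)$, so $v\ne0$. By (4.1),

$$\frac{\|x_{k+1}\|}{\|x_k\|}\to\frac b{1+b}=\varepsilon^{3/2}(1+O(\varepsilon)).$$

*Step 5: the equation.* For $F(x)=x+Q(x,x)$, the Newton equation $F'(x_k)(g_k-x_k)=-F(x_k)$ is equivalent to

$$Q(x_k,x_k-2g_k)=g_k. \tag{4.6}$$

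We first treat $k\ge3$. Let $\psi_k$ and $\chi_k$ be the linear combinations of $\varphi_{-1},\dots,\varphi_{k-1}$ whose only nonzero values on $y_0,\dots,y_k$ are

$$\psi_k(y_k)=1,\qquad\chi_k(y_{k-1})=1,\qquad\chi_k(y_{k-2})=-1/b_{k-1}.$$

They are well defined because $y_0,\dots,y_k$ and $f_{-1},\dots,f_{k-1}$ are bases of the same space. Both vanish on $g_j$ for $j\ge k$. Define

$$\Gamma_k(x,y)=\frac{(1+b_k)^2}{2b_k}\big(\psi_k(x)\chi_k(y)+\chi_k(x)\psi_k(y)\big).$$

Then $\Gamma_k(x_j,x_j-2g_j)=\delta_{kj}$ for all $j\ge0$, by the following four cases.

- If $j\le k-2$, then $\psi_k$ vanishes on both arguments.
- If $j=k-1$, then $\psi_k(x_j)=\chi_k(x_j)=0$.
- If $j=k$, then $\psi_k(x_k)=1/(1+b_k)$ and $\chi_k(x_k)=b_k/(1+b_k)$.
- If $j>k$, then (4.5) gives $\chi_k(y_i)=0$ for all $i\ge k$, so $\chi_k$ vanishes on both arguments.

The values of $\psi_k$ and $\chi_k$ on $f_{-1},\dots,f_{k-1}$ depend only on $k$ and $\varepsilon$. By (4.3), $\|\Gamma_k\|\le C_k/\eta_k^2$, where $C_k$ depends only on $k$ and $\varepsilon$. We now choose, successively,

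$$\eta_{k+1}=\min\{\varepsilon^k\eta_k,\ 2^{-k}\eta_k^2/C_k\},\qquad k\ge3.$$

Then $\sum_{k\ge3}\|\Gamma_k\|\|g_k\|=O(1)$.

For $k=0,1,2$ we use

$$Q_0(x,y)=\varphi_{-1}(x)\varphi_{-1}(y)\,g_0+\varphi_0(x)\varphi_0(y)\,(g_1+p)+\tfrac12\big(\varphi_0(x)\varphi_1(y)+\varphi_1(x)\varphi_0(y)\big)\,p,$$

with a vector $p$ to be chosen. For $j\ge3$, both $x_j$ and $g_j$ lie in $\operatorname{span}\{f_1,f_2,\dots\}$, so $Q_0(x_j,x_j-2g_j)=0$. Since $x_0=f_{-1}$ and $x_1=f_0$, the map $Q_0$ satisfies (4.6) for $k=0,1$ and any $p$.

For $k=2$ we have $x_2=(f_1+\varepsilon f_0)/(1+\varepsilon)$ and $g_2=(f_2+\mu f_1)/(1+\mu)$. So (4.6) reads

$$\frac{\varepsilon}{(1+\varepsilon)(1+\mu)}\,p=g_2-\frac{\varepsilon^2}{(1+\varepsilon)^2}\,g_1.$$

Because $\mu=\varepsilon^2+O(\varepsilon^3)$, the right side is $O(\varepsilon^7)$. Hence the solution satisfies $p=O(\varepsilon^6)$, and (4.3) gives $\|Q_0\|=O(1)$.

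The map $Q=Q_0+\sum_{k\ge3}\Gamma_k(\cdot,\cdot)g_k$ therefore satisfies (4.6) for every $k$, and $\|Q\|=O(1)$. Since $\|x_k\|=O(\varepsilon)$, each $F'(x_k)=I+2Q(x_k,\cdot)$ is invertible. Thus $g_k$ is the Newton iterate from $x_k$.

*Step 6: one equation for all scales.* Take a sequence of small $\varepsilon_n\to0$, and let $Q$ act componentwise on the Hilbert direct sum of the corresponding spaces. It is bounded because its components are uniformly bounded. A run started in the $n$th summand stays there and is the run constructed above. □

**Corollary 4.2** *For each initial guess in Theorem 4.1 there are $c,\delta_0>0$, independent of $m$, such that AA-Newton of depth $m$ needs at least*

$$\min\{m+2,\ c\log(1/\delta)\}$$

*iterations to reduce the error below $\delta\le\delta_0$.*

*Proof* The iterates $x_0,\dots,x_{m+1}$ are those of the run with $m=\infty$. That run never reaches $0$ and has Q-linear rate $\rho>0$. So $\|x_k\|\ge c_1(\rho/2)^k$ for $k\le m+1$, with $c_1>0$ independent of $m$. □

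**Remark 4.3** Newton's method needs only $O(\log\log(1/\delta))$ iterations from the same point. For given $m$, the lower bound also holds in dimension $m+2$: restrict $F$ to $\operatorname{span}\{y_0,\dots,y_{m+1}\}$ and project orthogonally onto that space, which preserves (4.6) for $k\le m$.

In this example the gain $\|\bar w_k\|/\|w_k\|$ tends to zero faster than any geometric sequence, so a small gain gives no warning of the slowdown. The residuals are independent but not uniformly so, since their directions approach $\pm v/\|v\|$. Finally, (4.2) shows that the run satisfies the hypotheses of Theorem 3.4 with $r=2$, $a=\varepsilon$ and an absolute constant $K$.

### 4.2 Exact Exponents for Two Classes of Problems

The equation above was built for the purpose. We now show that the same exponent $3/2$ occurs without any tuning while the window fills. The first class consists of systems that are linear except through one scalar quantity.

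**Corollary 4.4** (Exact Newton steps) *Fix $m\ge1$. Let $F(x)=J\big(x+h(\ell(x))\big)$ on $\mathbb R^n$, where $J$ is invertible, $\ell$ is a linear functional, and $h:\mathbb R\to\mathbb R^n$ is smooth with Taylor series $h_2t^2+h_3t^3+\cdots$. Let $u$ be a unit vector. Suppose that $u,h_2,\dots,h_{m+2}$ are linearly independent, and that $\ell(u)$, $\ell(h_2)$ and $(h_2,u)$ are nonzero. Then AA-Newton of depth $m$, started at $x_0=\varepsilon u$, satisfies*

$$\|x_k\|\asymp\varepsilon^{\lceil3k/2\rceil}\quad\text{as }\varepsilon\to0,\qquad1\le k\le m+1. \tag{4.7}$$

*Proof* With $t=\ell(x)$, solving the Newton equation gives

$$g(x)=th'(t)-h(t)-h'(t)\,\frac{\ell(th'(t)-h(t))}{1+\ell(h'(t))}=:t^2U(t).$$

The function $U$ is smooth near $0$. Its $i$th Taylor coefficient $U_i$ is $(i+1)h_{i+2}$ plus a combination of $h_2,\dots,h_{i+1}$. So $u,U_0,\dots,U_m$ are independent.

Let $t_j=\ell(x_j)$. Then $|t_0|\asymp\varepsilon$, $g_0\sim t_0^2h_2$, $|t_1|\asymp\varepsilon^2$ and $g_1\sim t_1^2h_2$. This gives hypothesis (ii) of Theorem 3.6, with $B\sim(t_1/t_0)^2$ and $D-AB=o(\varepsilon^3)$.

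We verify (i) by induction on $k$. The directions of $x_1,\dots,x_k$ tend to $\pm h_2/\|h_2\|$, and $\|x_j\|=o(\|x_{j-1}\|)$ for $1\le j\le k$. For $k\le1$ this was just shown, and for $k\ge2$ it follows from Theorem 3.6 with depth $k-1$. Hence $|t_j|\asymp\|x_j\|$ and $\|g_j\|\asymp\|x_j\|^2$ for $j\le k$.

It remains to prove (3.8). Let $N_i(t)=\prod_{l<i}(t-t_l)$. Newton's interpolation formula gives

$$\gamma_{-1}u+\sum_{j=0}^k\gamma_jU(t_j)=\gamma_{-1}u+\sum_{i=0}^k\Big(\sum_{j=0}^k\gamma_jN_i(t_j)\Big)U[t_0,\dots,t_i].$$

The divided differences tend to the $U_i$, and $N_i\to t^i$. So the norm of this vector is comparable to

$$|\gamma_{-1}|+\sup_p\Big|\sum_{j=0}^k\gamma_jp(t_j)\Big|,$$

where $p$ ranges over the unit ball of a fixed norm on $\Pi_k$. This shows that $s_{-1}^k\gtrsim1$. Testing with $p=\prod_{l\ne j}(t-t_l)$ gives, for $0\le j\le k$,

$$s_j^k\gtrsim\prod_{l\ne j}|t_j-t_l|\asymp|t_0\cdots t_{j-1}|\,|t_j|^{k-j}\gtrsim|t_0\cdots t_{k-1}|.$$

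On the other hand, $U(t_k)-N_k(t_k)U[t_0,\dots,t_k]$ lies in the span of the earlier $U(t_j)$. Thus $s_k^k\lesssim|t_0\cdots t_{k-1}|$, and (3.8) follows. □

For instance, (4.7) holds for almost every $u$ for the polynomial system

$$F(x)=x+(t^2,t^3,\dots,t^{n+1})^T,$$

where $t$ is the first coordinate of $x$ and $n\ge m+2$.

The second class allows an arbitrary nonlinearity. Here the linear systems are solved with second order errors, which preserves the quadratic convergence of Newton's method [4].

**Corollary 4.5** (Inexact Newton steps) *Fix $m\ge1$ and $n\ge m+2$. Let $F:\mathbb R^n\to\mathbb R^n$ be $C^2$ near $0$, with $F(0)=0$ and $J=F'(0)$ invertible, and let $u$ be any unit vector. Run AA of depth $m$ from $x_0=\varepsilon u$ with $g_k=x_k+w_k$, where*

$$F'(x_k)w_k=-F(x_k)+\|F(x_k)\|^2\xi_k.$$

*Then (4.7) holds for Lebesgue almost every fixed $(\xi_0,\dots,\xi_m)\in(\mathbb R^n)^{m+1}$.*

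*Proof* If $x_k\to0$ and $x_k/\|x_k\|\to u_k$ as $\varepsilon\to0$, then Taylor's theorem gives

$$\frac{g_k}{\|x_k\|^2}\to v_k:=J^{-1}\left(\tfrac12F''(0)(u_k,u_k)+\|Ju_k\|^2\xi_k\right).$$

The vector $u_k$ depends only on $\xi_0,\dots,\xi_{k-1}$. So $v_k$ is an invertible affine function of $\xi_k$. For almost every $\xi_k$, it lies outside the proper subspace $\operatorname{span}\{u,v_0,\dots,v_{k-1}\}$. Then all the sines $s_j^k$ have positive limits, and hypothesis (i) of Theorem 3.6 holds at index $k$.

We have $u_0=u$ and $u_1=v_0/\|v_0\|$. For almost every $(\xi_0,\xi_1)$, the numbers

$$(v_0,u),\qquad(v_1,u),\qquad\big(v_1,\ v_0-(v_0,u)u\big)$$

are nonzero, which gives hypothesis (ii). For $k\ge2$, Theorem 3.6 with depth $k-1$ shows that $x_k\to0$ and that $u_k$ exists. Induction and Fubini's theorem complete the proof. □

Table 1 compares (4.7) with the unaccelerated method and with the bound obtained from (1.1).

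**Table 1** Exponent of $\varepsilon$ in the error after $k\le m+1$ steps, for the problems of Corollaries 4.4 and 4.5

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Newton without AA (at least) | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 |
| AA-Newton (exact) | 2 | 3 | 5 | 6 | 8 | 9 | 11 | 12 |
| Bound from (1.1) with fixed $C$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |

## 5 Conclusions

The superlinear convergence of AA-Newton at fixed depth does not extend to $m=\infty$, even for a quadratic equation with unique and uniformly bounded weights. The identity (2.3) explains why. While the whole history is kept, the errors satisfy a linear recurrence. Under Assumption 3.1, the dominant part of that recurrence is fixed by the first two evaluations of $g$. For a method of order $r$ with a nondegenerate start, the resulting contraction per two steps has order $\varepsilon^{r^2-1}$. For the Newton iterations of Sect. 4.2, the exponent $k+1$ obtained from the estimate of [15] improves to exactly $\lceil3k/2\rceil$ while the window fills.

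Two questions remain open. The first is whether (4.7) holds for exact Newton steps with a generic nonlinearity of full rank. The second is whether linear convergence for all $k$ can occur from an open set of initial guesses.
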